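\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,algorithmic}
\usepackage[letterpaper,margin=1in]{geometry}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\hat{\mathbb{E}}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\hP}{\hat{\mathbb{P}}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\rp}{r_{\mathrm p}}
\newcommand{\bp}{\hat\beta_{\mathrm p}}
\newcommand{\buw}{\hat\beta_{\mathrm{uw}}}
\newcommand{\bw}{\hat\beta_{\mathrm w}}
\newcommand{\bd}{\hat\beta_{\mathrm d}}
\newcommand{\cp}{\xrightarrow{p}}
\newcommand{\cd}{\xrightarrow{d}}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Unweighted estimation from optimal subsamples: an exact condition for
asymptotic normality and the limits under heavy tails}
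\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When responses are costly, a generalized linear model can be fitted to $r$
points drawn from $n$ with response-free optimal probabilities. Wang, Wang and
Xiong proved that the unweighted estimator from this subsample is
asymptotically normal. They assumed a bounded variance function and moments of
order above four, or above eight if $r/n$ does not vanish. Working under a
third-moment assumption, we give a necessary and sufficient condition for
their limit to hold. It implies that $q\in[3,4]$ moments suffice when
$r=O(n^{2-4/q})$, and this range is sharp for $q<4$. For linear regression
with power-law covariates we find the exact rate and limit law at every tail
index. The unweighted estimator can converge polynomially faster than
$r^{-1/2}$. It can also converge polynomially more slowly than the weighted
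estimator, even though $r/n\to0$. Counting each sampled point once removes
this failure and gives an asymptotic covariance no larger than that of either
estimator, at every sampling fraction.

{\it keywords}: Generalized Linear Models; Measurement Constraints; Regular
Variation; Subsampling

{\it MSC2020}: Primary 62D05; secondary 62J12, 60F05
\end{abstract}

\section{INTRODUCTION}

In many large data sets the covariates of all $n$ units are on record, while
each response has to be bought with an experiment or an expert's time. The
analyst must then choose $r$ units from their covariates alone. For generalized
linear models (GLMs), Zhang, Ning and Ruppert (2021) derived the sampling
probabilities that are optimal for an inverse probability weighted estimator.
Wang, Wang and Xiong (2022), referred to as WWX below, kept these
probabilities and dropped the weights. Their main theorem gives the
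unconditional normal limit of the unweighted estimator, whose covariance is no
larger than that of the weighted estimator when $r/n\to0$. Their simulations
show especially large gains for $t_1$ and $t_3$ covariates, which, as they
point out, their theory does not cover.

In this paper we determine when that theorem holds and what replaces it when
it fails. Theorem~\ref{th:main} gives a necessary and sufficient condition for
the normal limit. Corollary~\ref{co:moments} then lowers the required moments
from more than eight to four, and from more than four to three when
$r=O(n^{2/3})$. It allows unbounded variance functions and, for linear,
logistic and Poisson regression, a pilot sample of size $o(n)$ in place of
$o(\sqrt n)$. Theorem~\ref{th:heavy} gives the rates and limit laws for linear
regression with power-law covariates, including $t_1$ and $t_3$. These results
show that a small sampling fraction does not guarantee that dropping the
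weights helps. The cause is that a few extreme points are drawn many times, and
Theorem~\ref{th:distinct} shows that ignoring the repeats is a remedy.

We briefly review related work. Ma, Mahoney and Yu (2015) and Zhu et al.\
(2015) studied weighted and unweighted leverage-type estimators for linear
models. Wang, Yang and Stufken (2019) showed that deterministic selection of
extreme covariates gives slope variances that decrease with $n$. Optimal
response-dependent probabilities were obtained by Wang, Zhu and Ma (2018) for
logistic regression and by Ai et al.\ (2021) for GLMs. Wang (2019) introduced
an unweighted, bias-corrected estimator for the logistic case, assuming fourth
moments for the optimal probabilities. Wang, Zou and Wang (2022) showed, under
fourth moments of the score, that sampling with replacement and Poisson
sampling give the same limit for weighted estimators when $r/n\to0$. Recently,
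Shan, Wang and Wang (2026) developed response-free unweighted estimators for
longitudinal data, and Wang and Xi (2026) analysed the reuse of a large pilot
in a weighted estimator. To our knowledge, neither an exact condition nor the
non-normal limits have been given for the estimator of WWX.

Several of our tools are classical. The decomposition of the score and the use
of convexity follow WWX and Hjort and Pollard (1993). Limits built from a
Poisson process of extremes go back to LePage, Woodroofe and Zinn (1981), and
Poisson multiplicities of extremes appear in the bootstrap of a heavy-tailed
mean (Athreya, 1987; Knight, 1989). The advantage of using only distinct units
is known in survey sampling (Basu, 1958; Raj and Khamis, 1958).

Section~\ref{sec:setup} describes the model and the result of WWX.
Section~\ref{sec:theory} contains our theorems, Section~\ref{sec:examples}
applies them to the standard models, and Section~\ref{sec:conclusion}
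concludes. All proofs are in the Appendix.

\section{BACKGROUND AND MODEL SETUP}\label{sec:setup}

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where
$X\in\mathbb R^p$ and $p$ is fixed. Given $X=x$, the response has density
$\exp\{yx^T\beta_0-b(x^T\beta_0)\}$ with respect to a fixed measure. The
function $b$ is finite on $\mathbb R$, hence smooth, and $b''>0$. Put
\[
Z(\beta)=\sqrt{b''(X^T\beta)}\,X,\qquad Z=Z(\beta_0),\qquad
S=\{Y-b'(X^T\beta_0)\}X,\qquad \Phi=\E(ZZ^T),
\]
so that $\E(S\mid X)=0$ and $\E(SS^T\mid X)=ZZ^T$. A subscript $i$ means
evaluation at $(X_i,Y_i)$.

For a fixed matrix $L$, let $A=L\Phi^{-1}$ and $w=\|AZ\|$. The optimal
probabilities of Zhang, Ning and Ruppert (2021), in the form used by WWX, are
proportional to $w_i$. The choices $L=I$ and $L=\Phi$ are called A-optimal and
L-optimal. Define
\[
m=\E w,\quad \Gamma=\E(wZZ^T),\quad \Omega=\E(w^2ZZ^T),\quad
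\Lambda=\E(w^{-1}ZZ^T).
\]
Suppose that $r$ draws are made with replacement with probabilities $\pi_i$,
and that unit $i$ is drawn $N_i$ times. All our estimators have the form
\begin{equation}\label{eq:est}
\mathop{\arg\max}_\beta\sum_{i=1}^n c_i\{Y_iX_i^T\beta-b(X_i^T\beta)\}.
\end{equation}
The weighted estimator $\bw$ has $c_i=N_i/\pi_i$, and the unweighted estimator
$\buw$ has $c_i=N_i$. If no maximizer exists, the error is taken to be
infinite.

Let $r/n\to\rho<1$, and let the probabilities be estimated from a pilot sample
of size $\rp\to\infty$. Theorem~1 of WWX states that
\begin{equation}\label{eq:clt}
\sqrt r(\buw-\beta_0)\cd N(0,\Sigma^\rho_{\mathrm{uw}}),\qquad
\Sigma^\rho_{\mathrm{uw}}=m\Gamma^{-1}+\rho\Gamma^{-1}\Omega\Gamma^{-1}.
\end{equation}
Its hypotheses include that $\Gamma$ is positive definite, $b''$ is bounded,
$b'''$ is suitably dominated, $\E\|X\|^4<\infty$, $\rp=o(\sqrt n)$, and
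\[
\E\{|Y-b'(X^T\beta_0)|^{k/2}\|X\|^k\}<\infty\quad\text{for some }k>8
\quad(k>4\text{ if }\rho=0).
\]
The corresponding covariance for $\bw$ is
$\Sigma^\rho_{\mathrm w}=m\Phi^{-1}\Lambda\Phi^{-1}+\rho\Phi^{-1}$. WWX prove
that $\Sigma^0_{\mathrm{uw}}\le\Sigma^0_{\mathrm w}$ in the Loewner ordering,
whereas the terms multiplied by $\rho$ are ordered the other way.

\section{UNWEIGHTED ESTIMATION AND ASYMPTOTIC THEORY}\label{sec:theory}

\subsection{Notation and algorithm}

Throughout, $r\to\infty$ and $r/n\to\rho\in[0,\infty)$. When $\rho=0$ we set
$\rho\Omega=0$, even if $\Omega$ is infinite. We write $a_n\asymp_p a_n'$ if
$a_n/a_n'$ and $a_n'/a_n$ are both $O_p(1)$. The symbol $\E^*$ denotes
expectation over the $r$ draws, given the full data and the pilot. The symbols
$\hE$ and $\hP$ refer to fresh copies of $(X,Y)$, with the pilot held fixed.
Algorithm~\ref{alg} is the procedure of WWX.

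\begin{algorithm}[H]
\caption{Unweighted estimation from an optimal subsample}\label{alg}
\begin{algorithmic}[1]
\STATE Choose a simple random sample $\cP$ of $\rp$ units. Compute its maximum
likelihood estimator $\bp$ and
$\hat\Phi_{\mathrm p}=\rp^{-1}\sum_{i\in\cP}Z_i(\bp)Z_i(\bp)^T$.
\STATE Set $\hat A=L\hat\Phi_{\mathrm p}^{-1}$, or $\hat A=I$ in the L-optimal
case. Put $\hat w=\|\hat AZ(\bp)\|$, $\hat m=n^{-1}\sum_{i=1}^n\hat w_i$ and
$\pi_i=\hat w_i/(n\hat m)$.
\STATE Make $r$ draws with replacement from all $n$ units with probabilities
$\pi_i$. Obtain $\buw$ from \eqref{eq:est} with $c_i=N_i$.
\end{algorithmic}
\end{algorithm}

\subsection{An exact condition for asymptotic normality}

We say that condition $(\mathrm C_q)$ holds if $\beta\mapsto\E\|Z(\beta)\|^q$
is finite near $\beta_0$ and continuous at $\beta_0$. For bounded $b''$, it
follows from $\E\|X\|^q<\infty$ by dominated convergence.

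\begin{assumption}\label{A1}
For some closed ball $\mathbb B$ centred at $\beta_0$, the variable
$F=\sup_{\beta\in\mathbb B}\|Z(\beta)\|$ satisfies $\E F^2<\infty$.
\end{assumption}
\begin{assumption}\label{A2}
Condition $(\mathrm C_3)$ holds and $\Gamma$ is positive definite.
\end{assumption}
\begin{assumption}\label{A3}
The pilot size satisfies $\rp\to\infty$ and $\rp=o(n)$, and either
\begin{enumerate}
\item[(a)] $\rp\sqrt r=O(n)$; or
\item[(b)] $|b'''|\le Cb''$ for a constant $C$, $\E\|X\|^2<\infty$, and
\begin{equation}\label{eq:pilot}
\rp\,\E\min(1,r\|Z\|^4/n^2)\to0 .
\end{equation}
\end{enumerate}
\end{assumption}

Assumption~\ref{A1} is the usual local domination condition for maximum
likelihood. If $A$ is invertible, then $\Gamma$ is finite only when
$\E\|Z\|^3<\infty$, so the moment in Assumption~\ref{A2} is needed even to
state \eqref{eq:clt}. The bound $|b'''|\le b''$ holds for linear, logistic and
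Poisson regression. The hypotheses of WWX imply Assumptions~\ref{A1}, \ref{A2}
and \ref{A3}(a), as well as $(\mathrm C_4)$.

Let $v_n\to\infty$ be any sequence of constants. Put
$U_n=r^{-1}\sum_iN_iS_i$ and
\[
R_n(s)=\frac1r\sum_{i=1}^nN_i\int_0^1(1-t)\{s^TZ_i(\beta_0+ts/v_n)\}^2\,dt .
\]
By Taylor's formula, $R_n(s)-v_ns^TU_n$ is $v_n^2/r$ times the fall in the
unweighted log-likelihood from $\beta_0$ to $\beta_0+s/v_n$. It is therefore
convex and is minimized at $v_n(\buw-\beta_0)$. The next two lemmas describe
its two terms.

\begin{lemma}\label{lm:curv}
Under Assumptions~\ref{A1}--\ref{A3}, $R_n(s)\cp s^T\Gamma s/(2m)$ for every
$s$.
\end{lemma}

\begin{lemma}\label{lm:score}
Under Assumptions~\ref{A1}--\ref{A3}, $\sqrt r\,\hat mU_n=G_n+T_n$, where
\[
T_n=\frac{\sqrt r}{n}\sum_{i\notin\cP}\hat w_iS_i\qquad\text{and}\qquad
\E^*e^{\mathrm it^TG_n}\cp e^{-mt^T\Gamma t/2}\quad\text{for every }t.
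\]
\end{lemma}

Thus the noise from the draws is always asymptotically normal, and the limit
depends on the full-data sum $T_n$. Write $\xi_n=\sqrt r\,\hat wS/n$ for a
generic term of this sum, and define
\[
\Delta_n=n\,\hE\min(1,\|\xi_n\|^2),\qquad
\mu_n=n\,\hE\{\xi_nI(\|\xi_n\|>1)\}.
\]
These quantities are random only through the pilot estimates.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{A1}--\ref{A3} hold.
\begin{enumerate}
\item[(i)] Let $v_n\to\infty$ and $v_n\le\sqrt r$. Then
$\buw-\beta_0=O_p(1/v_n)$ if and only if $T_n=O_p(\sqrt r/v_n)$, and in that
case
\[
\buw-\beta_0=r^{-1/2}\Gamma^{-1}(G_n+T_n)+o_p(1/v_n).
\]
\item[(ii)] Suppose that $\rho=0$ or $\tr(\Omega)<\infty$. Then
\eqref{eq:clt} holds if and only if
\begin{equation}\label{eq:crit}
\Delta_n\cp\tr(\rho\Omega)\qquad\text{and}\qquad\mu_n\cp0 .
\end{equation}
\item[(iii)] If $\Delta_n\cp\infty$, then $\sqrt r\|\buw-\beta_0\|\cp\infty$.
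This always happens when $\rho>0$ and $\tr(\Omega)=\infty$.
\end{enumerate}
\end{theorem}

The criterion gives a sharp trade-off between moments and subsample size.

\begin{corollary}\label{co:moments}
Let $3\le q\le4$ and $r=O(n^{2-4/q})$. Suppose that $(\mathrm C_q)$ and
Assumptions~\ref{A1}--\ref{A3} hold, where \eqref{eq:pilot} may be omitted.
Then \eqref{eq:clt} holds. Conversely, if $3\le q<4$ and $r/n^{2-4/q}$ is
unbounded, there is a linear model with an intercept and $\E\|X\|^q<\infty$ in
which \eqref{eq:clt} fails for the L-optimal probabilities.
\end{corollary}

The case $q=4$ contains the normal limit of WWX and covers every finite
$\rho$. By Theorem~\ref{th:main}(iii), $\E\|Z\|^4<\infty$ is necessary when
$\rho>0$ and $A$ is invertible. The case $q=3$ shows that nothing beyond
Assumptions~\ref{A1}--\ref{A3} is needed when $r=O(n^{2/3})$.

\subsection{Rates and limit laws under heavy tails}\label{sec:heavy}

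We now drop all moment assumptions and consider the linear model
$Y=X^T\beta_0+\varepsilon$, with $\varepsilon\sim N(0,1)$ independent of $X$.
No pilot is needed. As in the linear-model experiments of WWX, we take
$\pi_i\propto\|\hat AX_i\|$, where $\hat A=I$ or
$\hat A=(\sum_{i=1}^nX_iX_i^T)^{-1}$.

\begin{assumption}\label{A4}
For some $\alpha>0$ and a finite nonzero measure $\sigma$ on the unit sphere,
\[
t^\alpha\,\Pr(\|X\|>t,\ X/\|X\|\in\cdot\,)\to\sigma\quad\text{weakly as }
t\to\infty .
\]
If $\alpha\le3$, the support of $\sigma$ spans $\mathbb R^p$. If $\alpha>3$,
the matrix $\Phi$ is positive definite.
\end{assumption}

The multivariate $t_\alpha$ distribution satisfies this assumption. Let
$x_1,x_2,\dots$ be the points, in decreasing order of norm, of a Poisson
process with intensity $\nu(dx)=\alpha t^{-\alpha-1}dt\,\sigma(du)$, where
$x=tu$. If $\hat A=I$, put $A=I$. Otherwise let $A^{-1}$ be $\Phi$,
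$\int uu^Td\sigma$ or $\sum_jx_jx_j^T$, according as $\alpha>2$, $\alpha=2$ or
$\alpha<2$. For $\alpha>1$, let $m=\int\|Ax\|\,\Pr(X\in dx)$, which is random
when $A$ is. For a sequence $M=(M_j)$, put
\[
\mathcal S(M)=\Big(\sum_jM_jx_jx_j^T\Big)^{-1}\Big(\sum_jM_j^2x_jx_j^T\Big)
\Big(\sum_jM_jx_jx_j^T\Big)^{-1}.
\]
For $\alpha\ge3$, the roles of $\Gamma$ and $\Omega$ are taken by
\[
(\ell_n,\Gamma_*)=\begin{cases}
\big(\log\min(r^{3/2},n),\ \int\|Au\|uu^Td\sigma\big),&\alpha=3,\\
(1,\Gamma),&\alpha>3,\end{cases}
\]
\[
(e_n,\Omega_*)=\begin{cases}
\big(n^{4/\alpha-1},\ \sum_j\|Ax_j\|^2x_jx_j^T\big),&3\le\alpha<4,\\
\big(\log n,\ \int\|Au\|^2uu^Td\sigma\big),&\alpha=4,\\
(1,\Omega),&\alpha>4.\end{cases}
\]
We write $MN(0,\Sigma)$ for the law that is $N(0,\Sigma)$ given a possibly
random matrix $\Sigma$.

\begin{theorem}\label{th:heavy}
In the linear model, let Assumption~\ref{A4} hold and put
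$\kappa_n=rn^{1/\alpha-1}$.
\begin{enumerate}
\item[(i)] If $1<\alpha<3$ and $\kappa_n\to0$, then
\[
r^{1/(\alpha-1)}(\buw-\beta_0)\cd MN\Big(0,\Big(\sum_jy_jy_j^T\Big)^{-1}\Big),
\]
where, given $A$, the $y_j$ form a Poisson process with intensity
$\|Ax\|\nu(dx)/m$.
\item[(ii)] If $1<\alpha<3$ and $\kappa_n\to\kappa\in(0,\infty)$, then
\begin{equation}\label{eq:heavy}
n^{1/\alpha}(\buw-\beta_0)\cd MN(0,\mathcal S(M)),
\end{equation}
where, given $(x_j)$, the $M_j$ are independent Poisson variables with means
$\kappa\|Ax_j\|/m$.
\item[(iii)] If $1<\alpha<3$ and $\kappa_n\to\infty$, or $\alpha=1$ and
$r/\log n\to\infty$, or $\alpha<1$, then \eqref{eq:heavy} holds with
$M_j=\|Ax_j\|$.
\item[(iv)] Let $\alpha\ge3$ and $\tau_n=re_n/(n\ell_n)$. If
$\tau_n\to\tau<\infty$, then
\[
\sqrt{r\ell_n}\,(\buw-\beta_0)\cd
MN(0,m\Gamma_*^{-1}+\tau\Gamma_*^{-1}\Omega_*\Gamma_*^{-1}).
\]
If $\tau_n\to\infty$, then
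$\sqrt{r\ell_n/\tau_n}\,(\buw-\beta_0)\cd
MN(0,\Gamma_*^{-1}\Omega_*\Gamma_*^{-1})$.
\end{enumerate}
\end{theorem}

None of these limits has an atom at zero, and every subsequence has a further
subsequence along which $\kappa_n$ or $\tau_n$ converges in $[0,\infty]$. Hence
$\|\buw-\beta_0\|\asymp_p1/v_n$, with $v_n$ as in Table~\ref{tb}. For
$\alpha<2$, the full-data least squares error is of order $n^{-1/\alpha}$. So
$\buw$ attains the full-data rate once $r$ is of order $n^{1-1/\alpha}$ when
$1<\alpha<2$, and for any $r\to\infty$ when $\alpha<1$.

\begin{table}[H]
\centering
\caption{Exact rate $v_n$ of $\buw$, and the threshold $r_n^\circ$ of
Corollary~\ref{co:reverse}. For $\alpha=1$ we assume $r/\log n\to\infty$.}
\label{tb}
\smallskip
\begin{tabular}{lll}
\hline
Tail index & $v_n$ & $r_n^\circ$\\ \hline
$0<\alpha\le1$ & $n^{1/\alpha}$ & \\
$1<\alpha<3$ & $\min(r^{1/(\alpha-1)},\,n^{1/\alpha})$ &
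 $n^{2/\alpha}$ (for $\alpha>2$)\\
$\alpha=3$ & $\min(\sqrt{r\log r},\,n^{1/3}\log r)$ & $n^{2/3}\log^2n$\\
$3<\alpha<4$ & $\min(\sqrt r,\,n^{1-2/\alpha})$ & $n^{2-4/\alpha}$\\
$\alpha=4$ & $\min(\sqrt r,\,\sqrt{n/\log n})$ & $n/\log n$\\
$\alpha>4$ & $\sqrt r$ & \\ \hline
\end{tabular}
\end{table}

\subsection{Efficiency comparison}

Under the hypotheses of WWX, $\buw$ is at least as efficient as $\bw$ whenever
$r/n\to0$. Without them the order can be reversed, by an unbounded factor.

\begin{corollary}\label{co:reverse}
In the setting of Theorem~\ref{th:heavy}, let $2<\alpha\le4$. Then
$\bw-\beta_0=O_p(r^{-1/2})$. If $r/r_n^\circ\to\infty$, then
$\|\buw-\beta_0\|/\|\bw-\beta_0\|\cp\infty$.
\end{corollary}

Every $r_n^\circ$ in Table~\ref{tb} is $o(n)$. The reversal occurs because a
unit drawn $N_i$ times contributes $N_iZ_iZ_i^T$ to the curvature but
$N_i^2Z_iZ_i^T$ to the variance of the score. This suggests ignoring repeats.
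Returning to a general GLM and the draws of Algorithm~\ref{alg}, let $\bd$ be
the estimator \eqref{eq:est} with $c_i=I(N_i\ge1,\ i\notin\cP)$. Define
\[
J_\rho=\rho^{-1}\E\{(1-e^{-\rho w/m})ZZ^T\}\quad(\rho>0),\qquad J_0=\Gamma/m .
\]

\begin{theorem}\label{th:distinct}
Let Assumptions~\ref{A1} and \ref{A2} hold, with $\rp\to\infty$ and
$\rp=o(n)$. Then
\[
\sqrt r(\bd-\beta_0)\cd N(0,J_\rho^{-1}).
\]
For $\rho>0$, the matrix $\Sigma^\rho_{\mathrm{uw}}-J_\rho^{-1}$ is positive
definite if $\Omega$ is finite, and $\Sigma^\rho_{\mathrm w}-J_\rho^{-1}$ is
positive definite if $w>0$ almost surely and $\Lambda$ is finite.
\end{theorem}

When $\rho=0$, the estimator $\bd$ has asymptotic covariance $m\Gamma^{-1}$
whether or not \eqref{eq:crit} holds. It needs no additional responses.

\section{EXAMPLES}\label{sec:examples}

\subsection{Logistic and Poisson regression}

For logistic regression with $t_\alpha$ covariates, the hypotheses of WWX
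require $\alpha>4$ if $\rho=0$ and $\alpha>7$ if $\rho>0$.
Theorem~\ref{th:main} settles every $\alpha>2$, and the answer depends on the
pilot size. Put $g_3(x)=\log x$, and $g_\alpha(x)=x^{(3-\alpha)/2}$ for
$2<\alpha<3$.

\begin{proposition}\label{pr:logit}
Consider logistic regression with $p\ge2$, $\beta_0\ne0$ and $A$ invertible.
Let $X$ have a centred nonsingular multivariate $t_\alpha$ distribution, and
let $\rp\to\infty$ with $\rp\sqrt r=O(n)$. If $\alpha>3$, then \eqref{eq:clt}
holds. If $2<\alpha\le3$, then \eqref{eq:clt} holds if and only if
$rg_\alpha(\rp)/n\to0$; if this ratio tends to infinity, then
$\sqrt r\|\buw-\beta_0\|\cp\infty$.
\end{proposition}

A more accurate pilot can therefore make the final estimator worse. With
$\alpha=5/2$ and $r=n^{0.9}$, the limit \eqref{eq:clt} holds for
$\rp=n^{0.3}$, whereas $\buw$ is not $\sqrt r$-consistent for $\rp=n^{0.45}$.
The larger pilot identifies more remote points near the true decision
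boundary, and these are then drawn too often. Theorem~\ref{th:distinct}
applies with either pilot.

For Poisson regression, $b''(t)=e^t$ is unbounded. If the covariates are
Gaussian, then $F$ has all moments. So, provided $\Gamma$ is positive definite,
Corollary~\ref{co:moments} gives \eqref{eq:clt} for every $\rho$ and every
$\rp\to\infty$ with $\rp=o(n)$.

\subsection{Linear model}

For normal errors, $\mu_n=0$ by symmetry. If $A$ is invertible and $\rho=0$,
criterion \eqref{eq:crit} becomes $\E\min(n,r\|X\|^4/n)\to0$.

Theorem~\ref{th:heavy} covers the two heavy-tailed designs simulated by WWX.
For $t_1$ covariates and $r/\log n\to\infty$, the error of $\buw$ has the
full-data order $1/n$. For $t_3$ covariates and $r=o(n^{2/3}\log n)$, the
estimator is asymptotically normal with error of order $(r\log r)^{-1/2}$.
Further draws do not improve the order beyond $n^{-1/3}/\log n$, and the
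weighted estimator is better once $r/(n^{2/3}\log^2n)\to\infty$.

\section{CONCLUSION}\label{sec:conclusion}

We characterized when the unweighted estimator from an optimal subsample has
the normal limit of WWX, derived sharp moment conditions, and found its limits
in linear models with power-law covariates. The loss from repeated draws can be
of polynomial order even at a vanishing sampling fraction. It is avoided by
fitting the model to the distinct sampled units.

Some cases remain open. For $\alpha\le3$, Assumption~\ref{A4} excludes an
intercept, and Theorem~\ref{th:heavy} does not treat $\alpha=1$ with
$r=O(\log n)$. We have not studied nonlinear GLMs with infinite $\Gamma$, where
Proposition~\ref{pr:logit} suggests that the rate will depend on the pilot
size. All our results assume a correctly specified model.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
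\setcounter{lemma}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\section{Proofs and technical details}

The letters $C$ and $c$ denote positive constants that may change from line to
line. By exchangeability we take $\cP=\{1,\dots,\rp\}$. Put
$\lambda_i=r\pi_i=r\hat w_i/(n\hat m)$. If the scalars $h_i$ are determined by
the data, then $\sum_iN_ih_i$ is a sum of $r$ conditionally i.i.d.\ terms, so
\begin{equation}\label{eq:mv}
\E^*\sum_iN_ih_i=\sum_i\lambda_ih_i,\qquad
\mathrm{Var}^*\sum_iN_ih_i\le\sum_i\lambda_ih_i^2 .
\end{equation}
We use two facts without comment. A nonnegative variable inherits an $O_p$ or
$o_p$ bound from its conditional mean. Convergence in probability can be
checked along almost surely convergent subsequences.

\subsection{Preliminary lemmas}

\begin{lemma}\label{lm:convex}
Let $f_n$ be random differentiable convex functions on $\mathbb R^p$ with
$f_n(s)\cp s^TJs/2$ for each $s$, where $J$ is positive definite. Let
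$\hat s_n$ minimize $f_n(s)-s^Tu_n$, where $u_n$ is random. Then
$\hat s_n=O_p(1)$ if and only if $u_n=O_p(1)$, and in that case
$\hat s_n=J^{-1}u_n+o_p(1)$. If $\|u_n\|\cp\infty$, then
$\|\hat s_n\|\cp\infty$.
\end{lemma}
\begin{proof}
For $u_n=O_p(1)$, the expansion is the Basic Corollary of Hjort and Pollard
(1993). If differentiable convex functions converge on a dense set to a
differentiable limit, their gradients converge locally uniformly (Rockafellar,
1970, Theorems 10.8 and 25.7). Thus
$\sup_{\|s\|\le K}\|\nabla f_n(s)-Js\|\cp0$. Since
$u_n=\nabla f_n(\hat s_n)$, we have $\|u_n\|\le K\|J\|+o_p(1)$ on the event
$\|\hat s_n\|\le K$. The remaining claims follow.
\end{proof}

\begin{lemma}\label{lm:lln}
Let Assumptions~\ref{A1} and \ref{A2} hold, with $\rp\to\infty$ and
$\rp=o(n)$. Then $\sqrt{\rp}(\bp-\beta_0)\cd N(0,\Phi^{-1})$, $\hat A\cp A$,
$\rp^{-1}\sum_{i\in\cP}|\hat w_i-w_i|\cp0$ and $\hat m\cp m$. If $h=h(X,Y)$
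satisfies $\E(|h|\mid X)\le C(1+\|Z\|^2)$, then
\begin{equation}\label{eq:lln}
\frac1n\sum_{i\notin\cP}\hat w_ih_i\cp\E(wh),\qquad
\frac1r\sum_{i\notin\cP}N_ih_i\cp\frac{\E(wh)}m .
\end{equation}
\end{lemma}
\begin{proof}
Since $\Gamma$ is positive definite, so is $\Phi$, and $m>0$. By
Assumption~\ref{A1} and dominated convergence,
$\E\sup_{\|\beta-\beta_0\|\le\delta}\|Z(\beta)-Z\|^2\to0$ as $\delta\to0$.
Hence $\rp^{-1}\sum_{\cP}Z_i(\beta)Z_i(\beta)^T\cp\Phi$ uniformly over any
sequence of balls shrinking to $\beta_0$. Lemma~\ref{lm:convex} and the central
limit theorem give the limit of $\bp$. The same uniform bound gives
$\hat A\cp A$ and $\rp^{-1}\sum_{\cP}|\hat w_i-w_i|\cp0$.

Pointwise convergence together with convergence of $L^q$ norms implies
convergence in $L^q$. So $(\mathrm C_q)$ is equivalent to $Z(\beta)\to Z$ in
$L^q$ as $\beta\to\beta_0$, and it implies
\begin{equation}\label{eq:wq}
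\hE|\hat w-w|^q\cp0 .
\end{equation}
With $q=3$, H\"older's inequality gives $\hE(|\hat w-w||h|)\cp0$. The units
outside $\cP$ are independent of the pilot, so the first limit in
\eqref{eq:lln} follows from the law of large numbers. Taking $h=1$ and using
$n^{-1}\sum_{\cP}\hat w_i=O_p(\rp/n)$ gives $\hat m\cp m$.

For bounded $h$, the second limit in \eqref{eq:lln} follows from the first and
\eqref{eq:mv}. In general, the terms with $|h_i|>K$ contribute at most a
variable whose conditional mean tends to $\E\{w|h|I(|h|>K)\}/m$. This vanishes
as $K\to\infty$.
\end{proof}

Shrink $\mathbb B$ so that $\E\|Z(\beta)\|^3$ is bounded on it. After
redefining $(\bp,\hat A)$ as $(\beta_0,A)$ on a pilot event of vanishing
probability, we may assume that $\bp\in\mathbb B$ and $\|\hat A-A\|\le1$. Then
$\hat w\le CF$. For fixed $s$, write $\beta_t=\beta_0+ts/v_n$. For large $n$
this lies in $\mathbb B$ for all $t\in[0,1]$.

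\begin{lemma}\label{lm:pilot}
Under Assumptions~\ref{A1}--\ref{A3},
\[
\frac1{\sqrt r}\sum_{i\in\cP}N_iS_i\cp0,\qquad
\frac1r\sum_{i\in\cP}N_i\int_0^1\|Z_i(\beta_t)\|^2dt\cp0 .
\]
\end{lemma}
\begin{proof}
All sums are over $\cP$, and we work on the event $\hat m\ge m/2$.

{\it Case (a).} Let $D=F+\|S\|$, so that $\E D^2<\infty$, and let
$W_K=r^{-1/2}\sum N_iD_iI(D_i>K)$. Then
\[
\E^*W_K\le\frac{C\sqrt r}{n}\sum D_i^2I(D_i>K).
\]
Because $\rp\sqrt r=O(n)$, the right side has mean at most
$C\E\{D^2I(D>K)\}$. Thus $W_K$ is small in probability for large $K$,
uniformly in $n$. As the $N_i$ are integers, the units with $D_i>K$ contribute
at most $W_K$ and $W_K^2$ to the two sums.

The other units contribute at most $K^2r^{-1}\sum N_i=O_p(\rp/n)$ to the second
sum. Their contribution to the first has conditional variance $O_p(\rp/n)$. By
Lemma~\ref{lm:lln}, its conditional mean is
\[
\frac{\rp\sqrt r}{n\hat m}\big[\E\{wSI(D\le K)\}+o_p(1)\big].
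\]
The expectation here tends to $\E(wS)=0$ as $K\to\infty$. This proves both
claims.

{\it Case (b).} Write $\hat w_i=\|\hat AZ_i\|(1+\theta_i)$, where
$(1+\theta_i)^2=b''(X_i^T\bp)/b''(X_i^T\beta_0)$. As $\log b''$ is Lipschitz,
$|\log(1+\theta_i)|\le C\|X_i\|\|\bp-\beta_0\|$. The finite second moment of
$X$ gives $\max_{\cP}\|X_i\|=o_p(\sqrt{\rp})$. Therefore
$\max_{\cP}|\theta_i|\cp0$ and $\sum\theta_i^2=O_p(1)$.

In particular, $\hat w_i\le C\|Z_i\|$ on $\cP$ with probability tending to one.
By \eqref{eq:mv}, H\"older's inequality and $(\mathrm C_3)$, the conditional
mean of the second sum and the conditional variance of the first are both
$O_p(\rp/n)$. It remains to prove that $(\sqrt r/n)\sum\hat w_iS_i\cp0$.

Put $Q_n=rn^{-2}\sum\|Z_i\|^4$. By \eqref{eq:pilot}, $\E\min(1,Q_n)\to0$. The
Cauchy--Schwarz inequality gives
\[
\frac r{n^2}\Big\|\sum\theta_i\|\hat AZ_i\|S_i\Big\|^2
\le C\Big(\sum\theta_i^2\Big)\Big(\frac r{n^2}\sum\|Z_i\|^2\|S_i\|^2\Big)\cp0,
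\]
because the last factor has mean $Q_n$ given the covariates.

Next, $\|\hat Az\|=\sqrt{\pi/2}\,\E_g|g^T\hat Az|$ for a standard normal vector
$g$. So for each coordinate $j$,
\[
\Big|\sum_i\|\hat AZ_i\|S_{ij}\Big|
\le C\sup_{\|u\|\le1}\Big|\sum_i|u^TZ_i|S_{ij}\Big| .
\]
Given the covariates, the $S_i$ are independent and centred. Symmetrize with
independent signs $\epsilon_i$, and remove the inner absolute values by the
contraction principle. Each step costs a factor of two (Ledoux and Talagrand,
1991, Lemma 6.3 and Theorem 4.12). The conditional mean of the supremum is
therefore at most
\[
4\,\E\Big(\Big\|\sum_i\epsilon_iS_{ij}Z_i\Big\|\ \Big|\ X_1,\dots,X_n\Big)
\le4\Big(\sum_i\|Z_i\|^4\Big)^{1/2}.
\]
Multiplied by $\sqrt r/n$, this is $4Q_n^{1/2}\cp0$.
\end{proof}

\subsection{Proofs of the results on asymptotic normality}

\begin{proof}[\textbf{Proof of Lemma~\ref{lm:curv}}]
Lemma~\ref{lm:pilot} removes the units in $\cP$. By $(\mathrm C_3)$, the
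variable $\delta_n=\int_0^1\|Z(\beta_t)Z(\beta_t)^T-ZZ^T\|dt$ tends to zero in
$L^{3/2}$. H\"older's inequality gives $\hE(\hat w\delta_n)\cp0$, and then
\eqref{eq:mv} gives
\begin{equation}\label{eq:rem}
\frac1r\sum_{i\notin\cP}N_i\delta_{ni}\cp0 .
\end{equation}
Now apply \eqref{eq:lln} with $h=(s^TZ)^2/2$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lm:score}}]
Let $\zeta_k=S_iI(i\notin\cP)$ if the $k$th draw selects unit $i$. Then
$T_n=\sqrt r\,\hat m\,\E^*\zeta_1$, so by Lemma~\ref{lm:pilot},
\[
G_n=\frac{\hat m}{\sqrt r}\sum_{k=1}^r(\zeta_k-\E^*\zeta_k)+o_p(1).
\]
By \eqref{eq:lln}, $\E^*\zeta_1\cp0$, $\E^*\zeta_1\zeta_1^T\cp\Gamma/m$, and
\[
\E^*\{\|\zeta_1\|^2I(\|\zeta_1\|>K)\}\cp\E\{w\|S\|^2I(\|S\|>K)\}/m .
\]
The last limit vanishes as $K\to\infty$, which gives the Lindeberg condition.
Apply the Lindeberg--Feller theorem conditionally on the data.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:main}}]
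Lemma~\ref{lm:score} implies $G_n=O_p(1)$. Part (i) follows from
Lemmas~\ref{lm:curv}, \ref{lm:score} and \ref{lm:convex}, with $f_n=R_n$,
$u_n=v_nU_n$ and $J=\Gamma/m$.

{\it Part (ii).} By (i), \eqref{eq:clt} is equivalent to
$G_n+T_n\cd N(0,m\Gamma+\rho\Omega)$. Since $T_n$ is determined by the data,
\[
\E e^{\mathrm it^T(G_n+T_n)}=e^{-mt^T\Gamma t/2}\,\E e^{\mathrm it^TT_n}+o(1).
\]
So \eqref{eq:clt} is equivalent to $T_n\cd N(0,\rho\Omega)$. Given the pilot,
$T_n$ is a sum of $n-\rp\sim n$ independent copies of $\xi_n$, and
$\hE\xi_n=0$. We work along subsequences on which
$(\bp,\hat A)\to(\beta_0,A)$ almost surely. For almost every pilot sequence,
\begin{equation}\label{eq:pt}
\sqrt n\,\xi_n\to\sqrt\rho\,wS\quad\text{pointwise in }(X,Y).
\end{equation}

Fix such a pilot sequence. By the convergence criterion for i.i.d.\ triangular
arrays (Kallenberg, 2002, Chapter 15), the conditional law of $T_n$ tends to
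$N(0,\rho\Omega)$ if and only if, for all $\epsilon>0$,
\begin{equation}\label{eq:three}
\begin{gathered}
n\hP(\|\xi_n\|>\epsilon)\to0,\qquad
n\hE\{\xi_nI(\|\xi_n\|\le1)\}\to0,\\
n\hE\{\xi_n\xi_n^TI(\|\xi_n\|\le1)\}\to\rho\Omega .
\end{gathered}
\end{equation}
The second expression equals $-\mu_n$. The first and third conditions imply
$\Delta_n\to\tr(\rho\Omega)$.

Conversely, suppose $\Delta_n\to\tr(\rho\Omega)$. The variables
$\eta_n=n\min(1,\|\xi_n\|^2)$ converge pointwise to $\rho w^2\|S\|^2$, and
their means converge to its mean. By Scheff\'e's lemma they are uniformly
integrable. For $\epsilon\le1$ we get
\[
n\hP(\|\xi_n\|>\epsilon)\le
\epsilon^{-2}\hE\{\eta_nI(\eta_n\ge n\epsilon^2)\}\to0.
\]
The third condition follows from \eqref{eq:pt}, because its integrand is
bounded in norm by $\eta_n$. Thus \eqref{eq:three} is equivalent to
$\Delta_n\to\tr(\rho\Omega)$ and $\mu_n\to0$. This proves that \eqref{eq:crit}
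is sufficient.

For necessity, we show that unconditional convergence of $T_n$ forces
conditional convergence. Let $\varphi_n$ be the characteristic function of
$T_n$ given the pilot, let $\varphi(t)=\exp\{-t^T(\rho\Omega)t/2\}$, and let
$\xi_n'$ be a conditionally independent copy of $\xi_n$. Then
\[
|\varphi_n(t)|^2\le\exp\big[-(n-\rp)\,\hE\{1-\cos t^T(\xi_n-\xi_n')\}\big].
\]
By \eqref{eq:pt} and Fatou's lemma, $\limsup|\varphi_n(t)|^2\le\varphi(t)^2$
almost surely. If $T_n\cd N(0,\rho\Omega)$, then
$\E\varphi_n(t)\to\varphi(t)$, and hence
\[
\E|\varphi_n(t)-\varphi(t)|^2
=\E|\varphi_n(t)|^2-2\varphi(t)\,\mathrm{Re}\,\E\varphi_n(t)+\varphi(t)^2\to0 .
\]
Integrate over $t$ against a normal density and pass to a further subsequence.
Almost surely, $\varphi_n(t)\to\varphi(t)$ for almost every $t$, and this
implies weak convergence of the conditional laws. So \eqref{eq:three} holds
almost surely along that subsequence, which proves \eqref{eq:crit}.

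{\it Part (iii).} As $\hE\sqrt n\|\xi_n\|\le C\E(F\|S\|)$, there is a constant
$K$ with $\hP(\|\xi_n'\|\le K/\sqrt n)\ge1/2$. On that event,
\[
\min(1,\|\xi_n\|^2)\le2\min(1,\|\xi_n-\xi_n'\|^2)+2K^2/n .
\]
Therefore $\Delta_n\le4\sum_{j=1}^pd_{nj}+4K^2$, where
$d_{nj}=n\hE\min\{1,(\xi_{nj}-\xi_{nj}')^2\}$ and $j$ indexes coordinates.
Esseen's concentration inequality (Petrov, 1975, Chapter III) states that, for
$a\ge1$, the conditional probability that the $j$th coordinate of $T_n$ lies
in a given interval of length $a$ is at most $Ca\,d_{nj}^{-1/2}$.

So $\Delta_n\cp\infty$ implies $\|T_n\|\cp\infty$, and then
$\sqrt r\|U_n\|\cp\infty$. Lemma~\ref{lm:convex} gives the conclusion. The last
assertion follows from \eqref{eq:pt} and Fatou's lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{co:moments}}]
The left side of \eqref{eq:pilot} is at most
$\rp(r/n^2)^{q/4}\E\|Z\|^q=O(\rp/n)$, so \eqref{eq:pilot} holds automatically.
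Since $q/2\le2$, we have $\E(\|S\|^{q/2}\mid X)\le\|Z\|^{q/2}$. Then
\eqref{eq:wq} and the Cauchy--Schwarz inequality give
$\hE\|\hat wS-wS\|^{q/2}\cp0$, and $\E\|wS\|^{q/2}<\infty$.

The integrands of $\Delta_n$ and $\mu_n$ are both bounded in norm by
\[
n\|\xi_n\|^{q/2}=(r/n^{2-4/q})^{q/4}\|\hat wS\|^{q/2},
\]
which is uniformly integrable along almost surely convergent subsequences. By
\eqref{eq:pt} their pointwise limits are $\rho w^2\|S\|^2$ and $0$. This gives
\eqref{eq:crit}.

For the converse, write $r_k$ for the value of $r$ at $n=n_k$, and put
$t_k=(n_k^2/r_k)^{1/4}$. Then $t_k^q/n_k=(n_k^{2-4/q}/r_k)^{q/4}$. We can
choose $n_k$ so that $1\le t_1<t_2<\cdots$ and $t_k^q/n_k\le2^{-k-1}$. Let
$X=(1,W)^T$, where $W=t_k$ with probability $1/n_k$ and $W=0$ otherwise. Take
standard normal errors $\varepsilon$ and $\hat A=I$. The estimator does not
depend on the pilot, so we may assume Assumption~\ref{A3}(a).

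We have $\E W^q<\infty$ and $\E W^4=\sum_kn_k/r_k=\infty$. If $\rho>0$,
Theorem~\ref{th:main}(iii) applies. If $\rho=0$, note that
$\|\xi_{n_k}\|\ge|\varepsilon|$ on the event $W=t_k$. Thus
$\Delta_{n_k}\ge\E\min(1,\varepsilon^2)>0$, and \eqref{eq:crit} fails.
\end{proof}

\subsection{Proof of Theorem~\ref{th:heavy}}

Put $H=\sum_iN_iX_iX_i^T$ and $V=\sum_iN_i^2X_iX_i^T$. Given the covariates and
the draws, and provided $H$ is invertible, $\buw-\beta_0$ is exactly
$N(0,\Sigma_n)$ with $\Sigma_n=H^{-1}VH^{-1}$. It suffices to find the limit of
the rescaled matrix $\Sigma_n$.

{\it Preliminaries.} Assumption~\ref{A4} and integration by parts give
\begin{equation}\label{eq:kar}
\begin{aligned}
\E\{\|X\|^kI(\|X\|>t)\}&\le Ct^{k-\alpha}\quad(0\le k<\alpha),\\
\E\{\|X\|^kI(\|X\|\le t)\}&\le Ct^{k-\alpha}\quad(k>\alpha).
\end{aligned}
\end{equation}
If $g$ is continuous and positively homogeneous of degree $\alpha$, then
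\begin{equation}\label{eq:log}
\frac{\E\{g(X)I(\|X\|\le t)\}}{\log t}\to\alpha\int g\,d\sigma,\qquad
\frac1{n\log n}\sum_{i=1}^ng(X_i)\cp\int g\,d\sigma .
\end{equation}
The first limit is again an integration by parts. The second follows from it by
truncation at $(n\sqrt{\log n})^{1/\alpha}$ and Chebyshev's inequality.

Let $x_{n1},x_{n2},\dots$ be the vectors $n^{-1/\alpha}X_i$ in decreasing order
of norm, followed by zeros. For each $J$, the first $J$ of them converge in law
to $(x_1,\dots,x_J)$ (Resnick, 2007, Chapter 6). Let
$k=\lfloor\alpha\rfloor+1$. By \eqref{eq:kar},
$\E\sum_j\|x_{nj}\|^kI(\|x_{nj}\|\le\delta)\le C\delta^{k-\alpha}$. Hence the
whole sequence converges in law in the space of $k$th-power summable sequences.
By Skorokhod's representation we may assume that
\begin{equation}\label{eq:sk}
\sum_j\|x_{nj}-x_j\|^k\to0\quad\text{almost surely,}
\end{equation}
and this then holds for all larger exponents too.

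Multiplying $\hat A$ by a scalar does not change the $\pi_i$. After rescaling,
$\hat A\cp A$, by the law of large numbers for $\alpha>2$, by \eqref{eq:log}
for $\alpha=2$, and by \eqref{eq:sk} for $\alpha<2$. For $\alpha>1$ we have
$\hat m=n^{-1}\sum_i\|\hat AX_i\|\cp m$, since the law of large numbers is
uniform over bounded sets of matrices.

All the limit matrices that we invert are almost surely positive definite. For
integrals against $\sigma$ this is the spanning assumption. For the random
sums, choose $p$ cones of positive $\sigma$-mass such that any choice of one
vector from each is a basis. Each cone contains infinitely many $x_j$. If
$\alpha>1$, the integral of $\min(1,\|x\|)$ against $\nu$ over each cone is
infinite, and so is the sum of $\min(1,\|x_j\|)$ over it. Each cone therefore
contains points $y_j$ and, by the Borel--Cantelli lemma, points $x_j$ with
$M_j\ge1$ in case (ii).

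{\it Parts (ii) and (iii).} Label the units by rank. Then
$\lambda_j=k_n\|\hat Ax_{nj}\|$, where $k_n=r/\sum_j\|\hat Ax_{nj}\|$. We have
$k_n=\kappa_n/\hat m$ for $\alpha>1$, $k_n\asymp_pr/\log n$ for $\alpha=1$, and
$k_n\asymp_pr$ for $\alpha<1$. Thus $k_n\cp\kappa/m$ in (ii) and
$k_n\cp\infty$ in (iii).

Fix $J$. In (ii), the multinomial counts $N_1,\dots,N_J$ converge in
conditional law to the independent Poisson variables $M_1,\dots,M_J$. In
(iii), $N_j/k_n\cp\|Ax_j\|$ by Chebyshev's inequality. In both cases,
$\E^*N_j^2\le\lambda_j+\lambda_j^2$ gives
\[
\E^*\sum_{j>J}\Big(\frac{N_j}{k_n}+\frac{N_j^2}{k_n^2}\Big)\|x_{nj}\|^2
\le(1+k_n^{-1})\|\hat A\|\sum_{j>J}\|x_{nj}\|^3
+\|\hat A\|^2\sum_{j>J}\|x_{nj}\|^4 .
\]
By \eqref{eq:sk} and $\alpha<3$, this is negligible as $n\to\infty$ and then
$J\to\infty$. The same bound shows that the series in $\mathcal S(M)$ converge.

So $n^{-2/\alpha}(H,V)$ in case (ii), and $n^{-2/\alpha}(H/k_n,V/k_n^2)$ in
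case (iii), converge in law to $(\sum_jM_jx_jx_j^T,\sum_jM_j^2x_jx_j^T)$. In
both cases $n^{2/\alpha}\Sigma_n\cd\mathcal S(M)$.

{\it Part (i).} Put $t=r^{1/(\alpha-1)}$. Then $rt=t^\alpha$ and
$t^\alpha/n=\kappa_n^{\alpha/(\alpha-1)}\to0$. Let
$\nu_n=(t^\alpha/n)\sum_i\delta_{X_i/t}$. For continuous $f$ with compact
support in $\mathbb R^p\setminus\{0\}$, the integral $\int f\,d\nu_n$ has mean
tending to $\int f\,d\nu$ and variance $O(t^\alpha/n)$. Hence $\nu_n\to\nu$
vaguely in probability.

Given the covariates, the $r$ drawn vectors divided by $t$ are i.i.d., and $r$
times their law is $\|\hat Ax\|\nu_n(dx)/\hat m$. This measure tends vaguely to
$\|Ax\|\nu(dx)/m$. By the Poisson limit theorem, the point process of the
scaled draws converges in law to $(y_j)$.

By \eqref{eq:kar},
\[
\E\int_{\|x\|>K}\|x\|\,d\nu_n\le CK^{1-\alpha},\qquad
\E\int_{\|x\|\le\delta}\|x\|^3d\nu_n\le C\delta^{3-\alpha}.
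\]
The first bound shows that, for large $K$, it is unlikely that any scaled draw
has norm above $K$. The second shows that, for small $\delta$, the scaled draws
of norm at most $\delta$ contribute little to $H/t^2$. Thus
$H/t^2\cd\sum_jy_jy_j^T$.

Finally, $\E^*N_i(N_i-1)\le\lambda_i^2$. So for fixed $K$,
\[
t^{-2}\,\E^*\sum_iN_i(N_i-1)\|X_i\|^2I(\|X_i\|\le Kt)
=O_p(r^2t^{2-\alpha}/n)=O_p(t^\alpha/n).
\]
Hence $(V-H)/t^2\cp0$ and $t^2\Sigma_n\cd(\sum_jy_jy_j^T)^{-1}$.

{\it Part (iv).} Write $\ell=\ell_n$ and $t=\min(r^{1/2},n^{1/3})$, so that
$\ell=3\log t$ when $\alpha=3$. Put $a=t\ell^{1/4}$ if $\alpha=3$, and
$a=t/\log t$ if $\alpha>3$. Then
\begin{equation}\label{eq:a}
a^2/r+a^3/n=o(\ell),\qquad t^3a^{-\alpha}\to0,\qquad t^2a^{1-\alpha}\to0 .
\end{equation}
A prime will denote restriction of a sum to the units with $\|X_i\|\le a$. If
$r\ge n^{2/3}$, the expected number of units with $\|X_i\|>a$ is
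$O(t^3a^{-\alpha})$. If $r<n^{2/3}$, the conditional expected number of draws
of such units is $O_p(t^2a^{1-\alpha})$. In either case $(H,V)=(H',V')$ with
probability tending to one.

By \eqref{eq:log} for $\alpha=3$, and by dominated convergence for $\alpha>3$,
the matrix $n^{-1}\sum'\|AX_i\|X_iX_i^T$ has mean $\ell\{\Gamma_*+o(1)\}$. Its
entries have variance $O(a^3\ell/n)=o(\ell^2)$. Also
$\|\hat Ax\|/\|Ax\|\cp1$ uniformly in $x\ne0$. Hence
$\E^*H'=(r\ell/m)\{\Gamma_*+o_p(1)\}$. By \eqref{eq:mv}, the entries of $H'$
have conditional variance at most $a^2\tr(\E^*H')=o_p(r^2\ell^2)$. Therefore
\begin{equation}\label{eq:H}
H=(r\ell/m)\{\Gamma_*+o_p(1)\}.
\end{equation}

Let $B=\sum_i\lambda_i^2X_iX_i^T$. By \eqref{eq:sk}, \eqref{eq:log} or the law
of large numbers, according as $\alpha<4$, $\alpha=4$ or $\alpha>4$,
\begin{equation}\label{eq:B}
B=(r\ell\tau_n/m^2)\{\Omega_*+o_p(1)\}.
\end{equation}
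For $r\ge n^{2/3}$, $B=B'$ with probability tending to one. For $r<n^{2/3}$,
$\tau_n\le n^{-1/3}e_n/\ell\to0$. So $B-B'=o_p(r\ell)$ in both cases.

Put $D_i=N_i(N_i-1)$. The multinomial factorial moments and the inequality
$r(r-1)(r-2)(r-3)\le r^2(r-1)^2$ give
\[
\E^*D_i=(1-1/r)\lambda_i^2,\qquad
\mathrm{Var}^*D_i\le4\lambda_i^3+2\lambda_i^2,\qquad
\mathrm{Cov}^*(D_i,D_j)\le0\quad(i\ne j).
\]
For a unit vector $s$, the variable $s^T(V'-H')s=\sum'D_i(s^TX_i)^2$ thus has
conditional mean $(1-1/r)s^TB's$. Its conditional variance is at most
\[
\tr(B)\max_{\|X_i\|\le a}(4\lambda_i+2)\|X_i\|^2
=O_p(r\ell\tau_n)\,O_p(ra^3/n+a^2)=o_p(r^2\ell^2\tau_n),
\]
by \eqref{eq:a}. Hence $V=H+B+o_p\{r\ell(1+\tau_n)\}$. Together with
\eqref{eq:H} and \eqref{eq:B}, this yields
\[
r\ell\,\Sigma_n=m\Gamma_*^{-1}+\tau_n\Gamma_*^{-1}\Omega_*\Gamma_*^{-1}
+o_p(1+\tau_n),
\]
and both statements follow. \qed

\subsection{Proofs of the efficiency results}

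\begin{proof}[\textbf{Proof of Corollary~\ref{co:reverse}}]
Units with $X_i=0$ play no role and are omitted. Given the covariates and the
draws, $\bw-\beta_0$ is $N(0,H_{\mathrm w}^{-1}V_{\mathrm w}H_{\mathrm w}^{-1})$,
where
\[
H_{\mathrm w}=\frac1n\sum_i\frac{N_i}{\lambda_i}X_iX_i^T,\qquad
V_{\mathrm w}=\frac1{n^2}\sum_i\frac{N_i^2}{\lambda_i^2}X_iX_i^T .
\]
With probability tending to one, $\lambda_i\ge cr\|X_i\|/n$ for all $i$. Hence
$\E^*\tr(V_{\mathrm w})\le n^{-2}\sum_i(1+1/\lambda_i)\|X_i\|^2=O_p(1/r)$.

By \eqref{eq:mv}, the part of $H_{\mathrm w}$ with $\|X_i\|\le K$ has entries
of conditional variance $O_p(K^3/r)$. It therefore converges to
$\E\{XX^TI(\|X\|\le K)\}$, which is positive definite for large $K$. So
$H_{\mathrm w}^{-1}=O_p(1)$, and the first claim follows. The second holds
because $r/r_n^\circ\to\infty$ implies $v_n=o(\sqrt r)$ in Table~\ref{tb}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:distinct}}]
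Let $\phi(x)=(1-e^{-\rho x})/\rho$, with $\phi(x)=x$ if $\rho=0$. Then
$J_\rho=\E\{\phi(w/m)ZZ^T\}$, which is positive definite because $\Gamma$ is.
For $i\notin\cP$, uniformly over $\|X_i\|\le K$,
\[
(n/r)\E^*c_i=(n/r)\{1-(1-\pi_i)^r\}=\phi(w_i/m)+o_p(1).
\]
The $c_i$ have nonpositive conditional covariances, since
$1-\pi_i-\pi_j\le(1-\pi_i)(1-\pi_j)$. So
$r^{-1}\sum_ic_i(s^TZ_i)^2I(\|X_i\|\le K)$ has conditional variance $O(1/r)$.
The units with $\|X_i\|>K$ are controlled by $c_i\le N_i$ and \eqref{eq:lln}.
Thus $r^{-1}\sum_ic_iZ_iZ_i^T\cp J_\rho$. By \eqref{eq:rem}, whose proof used
neither (a) nor (b) of Assumption~\ref{A3}, the analogue of $R_n(s)$ with
weights $c_i$ tends to $s^TJ_\rho s/2$.

Given the pilot, the covariates and the draws, the vectors $c_iS_i$ are
independent and centred, with covariances $c_iZ_iZ_i^T$. The Lindeberg
condition follows from $c_i\le N_i$ and \eqref{eq:lln} with
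$h=\E\{\|S\|^2I(\|S\|>K)\mid X\}$, on letting $K\to\infty$. So
$r^{-1/2}\sum_ic_iS_i\cd N(0,J_\rho)$, and Lemma~\ref{lm:convex} gives the
limit of $\bd$.

For the comparison we complete a square, as in the proof of Theorem~2 of WWX.
Let $\rho>0$ and, given $X$, let $M$ be Poisson with mean $\lambda=\rho w/m$.
Take $\gamma=M$ or $\gamma=M/\lambda$, and put $Q=\E(\gamma ZZ^T)$. Using
$\E(M^2\mid X)=\lambda+\lambda^2$, we find that
\[
\Sigma=\rho\,Q^{-1}\E(\gamma^2ZZ^T)Q^{-1}
\]
equals $\Sigma^\rho_{\mathrm{uw}}$ for the first choice and
$\Sigma^\rho_{\mathrm w}$ for the second. Define
\[
f=\gamma Q^{-1}Z-I(M\ge1)(\rho J_\rho)^{-1}Z .
\]
Since $\gamma I(M\ge1)=\gamma$ and $\E\{I(M\ge1)ZZ^T\}=\rho J_\rho$, we have
$\rho\,\E(ff^T)=\Sigma-J_\rho^{-1}$. Suppose $s^Tf=0$ almost surely. Comparing
the outcomes $M=1$ and $M=2$ shows that $s^TQ^{-1}Z=0$ almost surely on
$\{w>0\}$. As $\Gamma$ is positive definite, $s=0$.
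\end{proof}

\subsection{Proof of Proposition~\ref{pr:logit}}

A linear change of coordinates alters $\Delta_n$ and $n\hE\|\xi_n\|^2$ only by
bounded factors. It also preserves $(\mathrm C_q)$, which is a statement of
$L^q$ convergence. So we may assume that $X=RW$, where $W\sim N(0,I)$ is
independent of $R>0$ and the density of $R$ is of order $t^{-\alpha-1}$ at
infinity. Write $X^{(1)},X^{(2)}$ for the first two coordinates of $X$, and
recall that $b''(t)\le e^{-|t|}$.

By rotational invariance,
$\E\|Z(\beta)\|^q=\E\{b''(\|\beta\|X^{(1)})^{q/2}\|X\|^q\}$. Near $\beta_0$ the
integrand is dominated by $e^{-c|X^{(1)}|}\|X\|^q$, whose mean is at most
$C\E R^{q-1}$. So $(\mathrm C_q)$ holds for $3\le q<\alpha+1$.
Assumptions~\ref{A1}--\ref{A3} therefore hold for $\alpha>2$, and
Corollary~\ref{co:moments} with $q=4$ covers $\alpha>3$.

Let $2<\alpha\le3$. Given the pilot, rotate so that $\beta_0$ lies along the
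first axis and $\bp=(d',d,0,\dots,0)^T$ with $d\ge0$. Here $d$ is the distance
from $\bp$ to the line spanned by $\beta_0$, so $d\asymp_p\rp^{-1/2}$ by
Lemma~\ref{lm:lln}. As $d'$ is bounded,
\[
|X^T\beta_0|+|X^T\bp|\ge c(|X^{(1)}|+d|X^{(2)}|).
\]
Integrating first over $W$ and then over $R$ gives, for small $d>0$,
\[
\hE(\hat w^2\|S\|^2)\le C\,\hE\big[R^3\min\{1,(dR)^{-1}\}\big]
\le Cg_\alpha(d^{-2}).
\]
Both $\Delta_n$ and $\|\mu_n\|$ are at most $n\hE\|\xi_n\|^2$, so both are
$O_p\{rg_\alpha(\rp)/n\}$.

For a lower bound, consider the event
$\mathcal E=\{|X^{(1)}|\le1,\ \|X\|\le1/d\}$. On $\mathcal E$ both linear
predictors are bounded, so $\hat w\|S\|\ge c\|X\|^2$. Also
$r\|X\|^4/n^2\le rd^{-4}/n^2=O_p(1)$ there, because $\rp\sqrt r=O(n)$. The
density of $X$ is of order $\|x\|^{-\alpha-p}$ at infinity. Hence, for some
positive $\gamma_n$ with $1/\gamma_n=O_p(1)$,
\[
\Delta_n\ge\gamma_n\frac rn\,\hE\{\|X\|^4I(\mathcal E)\}
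\ge c\gamma_n\frac rn\int_1^{1/(2d)}t^{2-\alpha}\,dt .
\]
Thus $\Delta_n\asymp_prg_\alpha(\rp)/n$. If this ratio tends to zero, then
$\rho=0$ and \eqref{eq:crit} holds. If it does not, then either $\rho=0$ and
\eqref{eq:crit} fails, or $\rho>0$ and $\Delta_n\cp\infty$. All the claims now
follow from Theorem~\ref{th:main}. \qed

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ai, M., Yu, J., Zhang, H. and Wang, H. (2021). Optimal subsampling algorithms
for big data regressions. {\it Statistica Sinica} 31, 749--772.

Athreya, K. B. (1987). Bootstrap of the mean in the infinite variance case.
{\it Annals of Statistics} 15, 724--731.

Basu, D. (1958). On sampling with and without replacement. {\it Sankhy\=a} 20,
287--294.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex
processes. Technical report; arXiv:1107.3806.

Kallenberg, O. (2002). {\it Foundations of Modern Probability}, 2nd ed.
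Springer.

Knight, K. (1989). On the bootstrap of the sample mean in the infinite variance
case. {\it Annals of Statistics} 17, 1168--1175.

Ledoux, M. and Talagrand, M. (1991). {\it Probability in Banach Spaces}.
Springer.

LePage, R., Woodroofe, M. and Zinn, J. (1981). Convergence to a stable
distribution via order statistics. {\it Annals of Probability} 9, 624--632.

Ma, P., Mahoney, M. W. and Yu, B. (2015). A statistical perspective on
algorithmic leveraging. {\it Journal of Machine Learning Research} 16,
861--911.

Petrov, V. V. (1975). {\it Sums of Independent Random Variables}. Springer.

Raj, D. and Khamis, S. H. (1958). Some remarks on sampling with replacement.
{\it Annals of Mathematical Statistics} 29, 550--557.

Resnick, S. I. (2007). {\it Heavy-Tail Phenomena}. Springer.

Rockafellar, R. T. (1970). {\it Convex Analysis}. Princeton University Press.

Shan, J., Wang, L. and Wang, H. (2026). Optimal response-free cluster
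subsampling for longitudinal data under measurement constraints.
{\it Statistica Sinica}, doi:10.5705/ss.202026.0022.

Wang, H. (2019). More efficient estimation for logistic regression with optimal
subsamples. {\it Journal of Machine Learning Research} 20; arXiv:1802.02698.

Wang, H., Yang, M. and Stufken, J. (2019). Information-based optimal subdata
selection for big data linear regression. {\it Journal of the American
Statistical Association} 114, 393--405.

Wang, H., Zhu, R. and Ma, P. (2018). Optimal subsampling for large sample
logistic regression. {\it Journal of the American Statistical Association} 113,
829--844.

Wang, J., Wang, H. and Xiong, S. (2022). Unweighted estimation based on optimal
sample under measurement constraints. arXiv:2210.04079.

Wang, J., Zou, J. and Wang, H. (2022). Sampling with replacement vs Poisson
sampling: a comparative study in optimal subsampling. arXiv:2205.08588.

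Wang, L. and Xi, N. M. (2026). Optimal subsampling beyond first order: pooling
with a self-sizing pilot. arXiv:2612.11341.

Zhang, T., Ning, Y. and Ruppert, D. (2021). Optimal sampling for generalized
linear models under measurement constraints. {\it Journal of Computational and
Graphical Statistics} 30, 106--114.

Zhu, R., Ma, P., Mahoney, M. W. and Yu, B. (2015). Optimal subsampling
approaches for large sample linear regression. arXiv:1509.05111.

\endgroup
\end{document}
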